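# Pooling Smooths the Neural Tangent Kernel: Half a Derivative per Spatial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mapping of the fully-connected ReLU neural tangent kernel (NTK) is only $1/2$-Hölder, and the known guarantees for convolutional networks inherit this square root, including the guarantee on stability to deformations. We ask whether this roughness survives pooling. For compactly supported signals on $\mathbb R^d$ and networks of any depth, we show that the convolutional NTK mapping has smoothness of order exactly $(d+1)/2$ at every non-zero signal. On non-negative images in a fixed window, it is globally Lipschitz and linearly stable to deformations. In dimension one, linear stability fails at every non-zero signal, by the square root of a logarithm. Over all signed signals in a window, the critical uniform Hölder exponent is $3/4$.

## 1 Introduction

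Very wide neural networks trained by gradient descent can behave like kernel methods, with a kernel known as the neural tangent kernel [10]. Each function $f$ in its reproducing kernel Hilbert space (RKHS) is a linear form of the kernel mapping $\Phi$, so that $|f(x)-f(x')|\le\|f\|\,\|\Phi(x)-\Phi(x')\|$. The regularity of $\Phi$ is thus a basic part of the inductive bias of such networks.

Bietti and Mairal [5] showed that the mapping of a fully-connected two-layer ReLU network is $1/2$-Hölder and not Lipschitz. For a convolutional network, they applied this estimate to each patch and bounded each pooling operator by its norm. The resulting guarantee for a deformation $\tau$ grows like $\|\nabla\tau\|_\infty^{1/2}$. Stability in the sense of Mallat [11] requires linear growth, which does hold when only the last layer is trained [4]. This suggests that training all layers costs half a power in stability.

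In this paper, we ask whether pooling changes the *order* of smoothness of the kernel mapping. In the continuous model of [5], we find that it does, by half a derivative for each spatial dimension. A small perturbation flips a few ReLU gates at each location. Distinct patches flip mostly different gates, so the resulting changes are nearly orthogonal and averaging makes them much smaller. The main difficulty is to show that the patches of an arbitrary signal are distinct enough, at every layer and every location.

**Contributions.** The following hold at any depth, for signals supported in a bounded window and with no genericity assumption.

- We show that the kernel mapping has smoothness of order exactly $(d+1)/2$. The lower bound holds at every non-zero signal, in every direction outside the span of rescaling and translations.
- For $d\ge2$, we obtain linear stability to deformations at every signal, with a uniform constant over non-negative signals. For $d=1$, a dilation of size $t$ always moves the representation of a non-zero signal by order $t\sqrt{\log(1/t)}$.
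- We show that the critical Hölder exponent on the unit ball of signed signals is $3/4$ in every dimension.

**Related work.** The closest results are the square-root bounds of [5], whose exponents have not, to our knowledge, been improved. Those bounds hold on all of $L^2(\mathbb R^d)$, whereas our constants depend on the window. The regularity of fully-connected kernels is studied in [3, 8], and Lipschitz constants of integral kernels in [13]. The papers [2, 12] analyze the effect of pooling over finitely many locations on approximation and generalization. Deducing deformation bounds from a Lipschitz property follows [15].

Continuous symmetries are known to improve Sobolev embeddings [7], and to reduce the dimension in kernel regression on compact manifolds [14]. This gives a heuristic for our exponent. The NTK on $\mathbb S^{m-1}$ corresponds to Sobolev smoothness $m/2$, which on a quotient of dimension $m-1-d$ gives Hölder order $(d+1)/2$. Those results do not apply here, since our inputs are infinite-dimensional and pooling is local and interleaved with non-linearities. Our separation estimate uses polynomial extrapolation of entire functions, a classical technique; see [1, 9] for related bounds.

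## 2 Convolutional Neural Tangent Kernels

In this section, we recall the construction of [5] and introduce the signals that we consider.

### 2.1 The kernel mapping

**Arc-cosine kernels.** The ReLU gives rise to the functions [6]
$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad \kappa_1(t)=t\kappa_0(t)+\tfrac1\pi\sqrt{1-t^2}.$$
Write $\kappa_i(t)=\sum_jb_{i,j}t^j$. The series of $\arcsin$ and the identity $\kappa_1'=\kappa_0$ give
$$b_{0,0}=b_{1,1}=\tfrac12,\qquad 0\le b_{i,j}\le C(1+j)^{-3/2-i},\qquad b_{0,j}\ge cj^{-3/2}\ \text{ for odd }j.\tag{1}$$
For $z\neq0$ in a Hilbert space, let $\bar z=z/\|z\|$. We use the standard feature maps
$$\varphi_i(z)=\|z\|^i\big(\sqrt{b_{i,j}}\,\bar z^{\otimes j}\big)_{j\ge0},\qquad \varphi_i(0)=0.$$
The map $\varphi_1$ preserves norms, and it is non-expansive because $\kappa_1(t)\ge t$.

**Architecture.** Fix $d\geq 1$ and a depth $n\ge1$. Let $h_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Pooling is $A^kx=h_{\sigma_k}*x$, with scales $\sigma_0,\dots,\sigma_n>0$. Patch extraction is $P^kx(u)=(x(u+v))_{v\in S_k}$, where $S_k$ is a compact neighborhood of $0$ equipped with its uniform probability measure. Thus $P^k$ is an isometry of $L^2$ and $\|A^k\|\le1$.

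Let $M(x,y)(u)=\big(\varphi_0(x(u))\otimes y(u),\ \varphi_1(x(u))\big)$. Starting from $x_1=y_1=P^1A^0x$, set
$$\Phi_k(x)=A^kM(x_k,y_k),\qquad x_{k+1}=P^{k+1}A^k\varphi_1(x_k),\qquad y_{k+1}=P^{k+1}\Phi_k(x).$$
Then $\Phi_n$ is the NTK mapping of [5, Section 4]. It is positively homogeneous and commutes with translations.

### 2.2 Signals in a window

Let $B_r$ be the closed ball of radius $r$ centered at $0$. Fix a window $\Omega=B_R$, and let $\mathcal X$ be the space of signals in $L^2(\mathbb R^d,\mathbb R^{m_0})$ that vanish outside $\Omega$. Besides the $L^2$ norm $\|x\|$, we use the weaker norm
$$\|x\|_*=\sup\Big\{\Big|\int\psi x\Big|\ :\ \psi:\mathbb R^d\to[-1,1]\text{ is 1-Lipschitz}\Big\}\le|\Omega|^{1/2}\|x\|,$$
in which both additive noise and small deformations are small perturbations. For $x\ne0$, the ratio
$$\chi(x)=\|x\|_*/\|A^0x\|$$
is finite, and measures how much of the signal the first filter removes.

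Throughout, $c,C>0$ may depend on $d$, $m_0$, $R$, the architecture, and auxiliary parameters such as an exponent $\eta$. They do not depend on the signals unless stated.

We always have $\chi\ge c$, by Lemma 8 below. If all channels of $x$ are non-negative, as for pixel intensities, then also
$$\chi(x)\le C.\tag{2}$$
Indeed, in that case $\|A^0x\|^2=\iint h_{\sqrt2\sigma_0}(u-v)\langle x(u),x(v)\rangle\,du\,dv\ge c\,|\!\int x|^2=c\|x\|_*^2$.

## 3 Lipschitz Smoothness and Stability

In this section, we quantify the effect of pooling and derive global bounds on $\Phi_n$. Proofs are given in Appendices A and B.

### 3.1 Averaging in pooling layers

The roughness of the NTK comes from $\varphi_0$, whose increment over an angle $\alpha$ has norm $\sqrt{2\alpha/\pi}$. Increments at different points are, however, almost orthogonal.

**Lemma 1 (Decorrelation of increments).** *Let $a,a',b,b'$ be non-zero vectors, and let $\alpha=\angle(a,a')$, $\beta=\angle(b,b')$, $\theta=\angle(a,b)$, with $\sin\theta>0$. For $1/2\le\gamma\le1$,*
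$$\big|\langle\varphi_0(a)-\varphi_0(a'),\varphi_0(b)-\varphi_0(b')\rangle\big|\le\frac8\pi\,\frac{(\alpha\beta)^\gamma}{(\sin\theta)^{2\gamma-1}}.$$

For non-zero $x,x'\in\mathcal X$, put $e_k(u)=\|x_k(u)-x'_k(u)\|$ and $\theta_k(u,v)=\angle(x_k(u),x_k(v))$. As shown in Appendix B.2, the case $\gamma=1$ leads to
$$\|\Phi_n(x)-\Phi_n(x')\|\le(n+1)\|A^0(x-x')\|+\sum_{k=1}^n\Big(8\pi k\iint h_{\sqrt2\sigma_k}(u-v)\frac{e_k(u)e_k(v)}{\sin\theta_k(u,v)}\,du\,dv\Big)^{1/2}.\tag{3}$$
This bound is of first order in the perturbation. If $\sin\theta_k(u,v)$ is of order $|u-v|$, its singularity is integrable exactly when $d\ge2$. The next result shows that patches always separate at this rate. Let
$$s_k^2=\sigma_0^2+\dots+\sigma_{k-1}^2,\qquad g_k(u)=e^{-|u|^2/2s_k^2}.$$

**Proposition 2 (Separation of patches).** *Fix $\eta,D>0$. For $x\in\mathcal X$ with $\|x\|_*\le1$, every layer $k\le n$, every $\lambda\in\mathbb R$, and all $u,v\in\mathbb R^d$ with $|u-v|\le D$,*
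$$\|x_k(u)-\lambda x_k(v)\|\ge c\,\big(|u-v|+|1-\lambda|\big)\,\|A^0x\|^{2+\eta}\,g_k(u)^{1+\eta}.$$

Taking $\lambda=0$ shows that the patches of a non-zero signal never vanish. Minimizing over $\lambda$ gives a lower bound on $\|x_k(u)\|\sin\theta_k(u,v)$.

### 3.2 Stability bounds

We now combine the two estimates.

**Proposition 3 (Smoothness of $\Phi_n$).** *Let $\eta>0$ and $1/2\le\gamma\le1$, with $2\gamma<d+1$. For $x,x'\in\mathcal X$ with $x\ne0$,*
$$\|\Phi_n(x)-\Phi_n(x')\|\le C\|x-x'\|_*+C\,\chi(x)^{2\gamma-3/2+\eta}\,\|x\|_*^{1-\gamma}\,\|x-x'\|_*^\gamma.$$

For a $C^1$ field $\tau$, write $L_\tau x(u)=x(u-\tau(u))$.

**Corollary 4 (Lipschitzness and linear stability).** *Let $d\ge2$, $\eta>0$ and $\|\nabla\tau\|_\infty\le1/2$. For $x,x'\in\mathcal X$ with $x\neq0$,*
$$\|\Phi_n(x)-\Phi_n(x')\|\le C\chi(x)^{1/2+\eta}\,\|x-x'\|,$$
$$\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le\Big(C\chi(x)^{1/2+\eta}\,\|\nabla\tau\|_\infty+\frac{\sqrt{n+1}}{\sigma_n}\|\tau\|_\infty\Big)\|x\|.$$
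*If $x$ is non-negative, both bounds hold without the factor $\chi(x)^{1/2+\eta}$.*

Compared to [5], the term $\|\nabla\tau\|_\infty^{1/2}$ has disappeared. In particular, the unit ball of the RKHS is uniformly Lipschitz on non-negative images in a given window, which fails for the fully-connected NTK.

### 3.3 Signed signals

For signed signals, $\chi$ is unbounded. Its exponent in Proposition 3 changes sign at $\gamma=3/4$, and this threshold is sharp.

**Proposition 5 (Optimal uniform bounds).** *For every $d\ge1$ and $n\ge1$:*

1. *On the $L^2$ unit ball of $\mathcal X$, the map $\Phi_n$ is $\gamma$-Hölder for every $\gamma<3/4$ and for no $\gamma>3/4$.*
2. *The first bound of Corollary 4 fails if the exponent of $\chi$ is smaller than $1/2$.*
3. *For large $R$, any $L^2$ Lipschitz constant of $\Phi_n$ on the non-negative signals of $\mathcal X$ is at least $c\,e^{R^2/6\sigma_0^2}$, with $c$ independent of $R$.*

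The three lower bounds come from signals that are almost constant over a large region after the first filter. Nearby patches then flip the same gates, and pooling has nothing to average.

## 4 Exact Order of Smoothness

In this section, we determine the local regularity of $\Phi_n$. Proofs are given in Appendix C. Let $p=\lfloor d/2\rfloor$ and, for $0<t\le1$,
$$\omega(t)=\begin{cases}\sqrt t,&d\text{ even},\\ t\sqrt{\log(e/t)},&d\text{ odd}.\end{cases}$$
Thus $t^p\omega(t)=t^{(d+1)/2}$, up to the logarithmic factor. Let $U$ be an open ball of $(\mathcal X,\|\cdot\|_*)$ of diameter at most $1$. A map $F$ on $U$ is of class $C^{p,\omega}$ if its Fréchet derivatives of order $0,\dots,p$ are bounded and $\|D^pF(x)-D^pF(x')\|\le C\omega(\|x-x'\|_*)$. Its norm is the largest of the best constants in these bounds.

**Proposition 6 (Smoothness of order $(d+1)/2$).** *Let $x\in\mathcal X$ be non-zero.*

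1. *The map $\Phi_n$ is of class $C^{p,\omega}$ on a ball around $x$.*
2. *Let $\xi\in\mathcal X$ lie outside the span of the distributions $x,\partial_1x,\dots,\partial_dx$, and put $\Gamma(t)=\Phi_n(x+t\xi)$. Then, for small $t\neq0$ and with constants depending on $x$ and $\xi$,*
$$c\,\omega(|t|)\le\|\Gamma^{(p)}(t)-\Gamma^{(p)}(0)\|\le C\,\omega(|t|).$$

Formally setting $d=0$ recovers the exponent $1/2$ of fully-connected networks. For $d=2$, every function in the RKHS has a locally $1/2$-Hölder *gradient* on $\mathcal X\setminus\{0\}$. Depth plays no role: the first pooling layer after a non-linearity gains $d/2$ derivatives, and later layers gain nothing more.

For $d=1$, the logarithm also appears for deformations, so the assumption $d\ge2$ in Corollary 4 is necessary.

**Corollary 7 (No linear stability in dimension one).** *Let $d=1$, and let $\tau$ be smooth and compactly supported, with $\tau(u)=u$ on $2\Omega$. For every non-zero $x\in\mathcal X$, with constants depending on $x$,*
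$$\|\Phi_n(L_{t\tau}x)-\Phi_n(x)\|\asymp|t|\sqrt{\log(1/|t|)}\qquad\text{as }t\to0.$$

## 5 Discussion

We have shown that the regularity of a convolutional NTK depends on the dimension of the pooling domain as well as on the activation. For images in a fixed window, training all layers gives the same stability exponent as training only the last one.

The cost appears in the constants. They must grow quickly with the window in the worst case, and we have not tracked their dependence on depth, so the bounds of [5] can be better for moderate perturbations. For a given signal, the explicit bound (3) is more informative: its last term is large only when the perturbation reaches regions where nearby patches are almost parallel.

Our results concern the continuous model. On a pixel grid, the integral in (3) becomes a sum whose diagonal terms do not decorrelate, which is consistent with the square-root growth observed on small images in [5]. Quantifying the transition as the grid is refined remains open, as does the endpoint $\gamma=3/4$.

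## A Proofs for the Separation of Patches

In the appendices, $\eta>0$ is arbitrarily small, and we rename a fixed multiple of $\eta$ as $\eta$ when convenient. We tile $\mathbb R^d$ by closed cubes $Q$ of diameter $1$, and write $g_k(Q)$ for the value of $g_k$ at the center. We often use
$$g_k(u+v)\le Cg_k(u)^{1-\eta}\ \text{ for bounded }v,\qquad h_{\sigma_k}^{1-\eta}*g_k^{1-\eta}=Cg_{k+1}^{1-\eta}.\tag{4}$$
The first inequality holds for any Gaussian.

### A.1 Basic properties of the feature maps

Part 3 below uses the linear component of $\varphi_1$, as does the signal recovery argument in [4].

**Lemma 8.** *Let $x,x'\in\mathcal X$ and $k\le n$.*

1. *$\|x_k(u)-x_k'(u)\|\le C\|x-x'\|_*\,g_k(u)^{1-\eta}$. In particular, $\|A^0x\|\le C\|x\|_*$.*
2. *$\|x_k(u)\|\le C\|A^0x\|$ and $\|y_k(u)\|\le\sqrt k\,\|x_k(u)\|$. Moreover, $\|M(x_n,y_n)\|\le\sqrt{n+1}\,\|A^0x\|$.*
3. *There is $r>0$, depending only on the architecture, such that, with $z=h_{s_k}*x$,*
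$$\|x_k(u)-\lambda x_k(u+t)\|\ge c\,\|z-\lambda z(\cdot+t)\|_{L^2(u+B_r)}\quad\text{for all }u,t,\lambda.$$
4. *Let $\sigma^2=\sigma_1^2+\dots+\sigma_n^2$ and $V_j(x)=h_\sigma*\big(\|x_1(\cdot)\|\,\bar x_1(\cdot)^{\otimes j}\big)$. A bounded linear map, independent of $x$ and $R$, sends $\Phi_n(x)$ to the $\ell^2$ sequence $\big(\sqrt{b_{0,j-1}}\,V_j(x)\big)_{j=2,4,\dots}$.*

*Proof.* (1) For $k=1$, test $x-x'$ against $h_{\sigma_0}(u-\cdot)$, whose $C^1(\Omega)$ norm is at most $Cg_1(u)^{1-\eta}$. Then proceed by induction, using (4) and the non-expansiveness of $\varphi_1$.

(2) The vector $x_k(u)$ is a patch of a signal of $L^2$ norm at most $\|A^0x\|$, which gives the first bound. For the second, we show by induction that
$$\langle y_k(u),y_k(v)\rangle\le k\langle x_k(u),x_k(v)\rangle\quad\text{for all }u,v.$$
This is an equality for $k=1$. Since $\kappa_0\ge0$ and $t\kappa_0(t)\le\kappa_1(t)$, the inequality at layer $k$ implies
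$$\langle M(x_k,y_k)(u),M(x_k,y_k)(v)\rangle\le(k+1)\langle\varphi_1(x_k(u)),\varphi_1(x_k(v))\rangle.$$
Pooling and patch extraction average both sides with the same non-negative weights, which completes the induction. The last claim follows from $\|M(x_n,y_n)\|^2\le\|x_n\|^2+\|y_n\|^2$.

(3) The coordinate $j=1$ of $\varphi_1(a)$ is $a/\sqrt2$. Keeping only this coordinate at every layer defines a linear contraction that sends $x_k(u)$ to $2^{-(k-1)/2}P^k\cdots P^1z(u)$. For any $f$, we have $\|P^k\cdots P^1f(u)\|^2=\mathbb E|f(u+v_1+\dots+v_k)|^2$, with $v_i$ independent and uniform on $S_i$. The density of their sum is bounded below near $0$.

(4) At the first layer, keep only $\varphi_0(x_1)\otimes x_1$. At each later layer, keep only the coordinate $j=0$ of $\varphi_0(x_k)\otimes y_k$, which is $y_k/\sqrt2$. The result is
$$2^{-(n-1)/2}P^n\cdots P^2\big(h_\sigma*(\varphi_0(x_1)\otimes x_1)\big),$$
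and the $P^k$ are isometries. ∎

### A.2 Extrapolation

Let $\mathcal E_\rho$ be the set of smooth $F:\mathbb R^d\to\mathbb C^{m_0}$ such that $|\partial_e^NF(w)|\le\rho^Ne^{\rho|w|}$ for all $N\ge0$, all unit vectors $e$, and all $w$.

**Lemma 9.** *For $F\in\mathcal E_\rho$, $N\ge1$ and $L\ge r>0$,*
$$\sup_{B_L}|F|\le\Big(\frac{44L}{r}\Big)^N\frac{2^d}{|B_r|}\int_{B_r}|F|+e^{\rho L}\frac{(4\rho L)^N}{N!}.\tag{5}$$
*Consequently:*

1. *For fixed $\rho,r$ and $1<q<2$, we have $|F(v)|\le C\|F\|_{L^2(B_r)}^{1-1/q}\,e^{C|v|^q}$ for all $v$.*
2. *For fixed $s\ge\sigma_0$, every $x\in\mathcal X$ with $\|x\|_*\le1$ satisfies $\|A^0x\|\le C\|h_s*x\|^{1-\eta}$.*

*Proof.* Fix $v\in B_L$. By pairing with a unit vector and taking real parts, we may assume that $F$ is real-valued. For $w\in B_{r/2}$, interpolate $f(\lambda)=F(v+\lambda(w-v))$ at the nodes $\lambda_j=1+j\ell/N$, $0\le j<N$, where $\ell=r/4L$. The nodes correspond to points of $B_r$, and the interval $[0,1+\ell]$ to points of $B_L$.

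The absolute values at $0$ of the Lagrange polynomials sum to at most
$$\sum_{j<N}\frac{(2N/\ell)^{N-1}}{j!\,(N-1-j)!}=\frac{(4N/\ell)^{N-1}}{(N-1)!}\le(4e/\ell)^N\le(44L/r)^N.$$
The remainder at $0$ is at most $2^N(2L\rho)^Ne^{\rho L}/N!$. Averaging over $w$ gives (5), since $w\mapsto v+\lambda_j(w-v)$ has Jacobian at least $1$.

(1) Let $\delta=\|F\|_{L^2(B_r)}$. The claim is immediate if $\delta\ge1$, and follows from $N\to\infty$ if $\delta=0$. Otherwise, choose $N$ with $1/N!\le\delta<1/(N-1)!$, and $L=|v|+r$. Then
$$|F(v)|\le Ce^{\rho L}(CL)^N\delta\le CLe^{\rho L}\delta^{1-1/q}\Big(\frac{(CL)^{q(N-1)}}{(N-1)!}\Big)^{1/q}\le C\delta^{1-1/q}e^{CL^q}.$$

(2) The definition of $\|\cdot\|_*$ gives $\hat x\in C\mathcal E_\rho$ for some $\rho=\rho(R)$, and $|\hat x(\zeta)|\le C(1+|\zeta|)$. Write $\|h_s*x\|=e^{-T}$. We may assume that $T$ is large. Apply (5) to $\hat x$ with
$$r=\sqrt{\eta T}/s,\qquad L=2\sqrt T/\sigma_0,\qquad N=\lceil T/\sqrt{\log T}\rceil.$$
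By Plancherel's formula, the mean of $|\hat x|$ on $B_r$ is at most $Ce^{s^2r^2/2-T}=Ce^{-(1-\eta/2)T}$. The factor $(44L/r)^N$ is $e^{o(T)}$, and the remainder is $\exp(-(\frac12+o(1))T\sqrt{\log T})$. Hence $\|\hat x\|_{L^2(B_L)}\le Ce^{-(1-\eta)T}$. Finally,
$$\int_{|\zeta|>L}e^{-\sigma_0^2|\zeta|^2}|\hat x(\zeta)|^2d\zeta\le Ce^{-\sigma_0^2L^2/2}=Ce^{-2T}.\qquad∎$$

### A.3 Proof of Proposition 2

Let $s=s_k$, $t=v-u$, and
$$z=h_s*x,\qquad z_t=z(\cdot+t),\qquad b=\|z\|,\qquad f=z-\lambda z_t,\qquad\nu=|t|+|1-\lambda|.$$
We have $b\le C$, and may assume $b,\nu>0$.

*A global lower bound.* Both $z$ and $\hat z$ are bounded by fixed Gaussians. Hölder's inequality therefore gives
$$\big\||w|\,z\big\|+\big\||w|\,z_t\big\|+\|\nabla z\|\le Cb^{1-\eta}.$$
Let $\iota\in\{-1,1\}$ satisfy $\lambda=\iota|\lambda|$. Since $\big|1-|\lambda|\big|\,b\le\|f\|$, we have $\|z-\iota z_t\|\le2\|f\|$. Comparing the centers of mass of $|z|^2$ and $|z_t|^2$ gives
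$$|t|\,b^2=\Big|\int w\,\langle z-\iota z_t,z+\iota z_t\rangle(w)\,dw\Big|\le C\|f\|\,b^{1-\eta}.$$
It follows that $|1-\lambda|\,b\le\|f\|+|t|\,\|\nabla z\|\le C\|f\|\,b^{-2\eta}$. Together, these yield
$$\|f\|\ge c\,\nu\,b^{1+2\eta}.\tag{6}$$

*Localization.* We have $z_t=g_kG_t$, where
$$G_t(w)=\int h_s(y-t)\,e^{\langle w,y-t\rangle/s^2}x(y)\,dy.$$
Differentiating under the integral and using $\|x\|_*\le1$ shows that $G_t$ and its first derivatives in $t$ belong to $C\mathcal E_\rho$, with $C,\rho$ uniform over $|t|\le D$. Hence
$$F:=\frac{f}{\nu g_k}=\frac{(G_0-G_t)+(1-\lambda)G_t}{\nu}\in C\mathcal E_\rho.$$
Apply Lemma 9(1) to $e^{-\rho|u|}F(u+\cdot)$, with the radius $r$ of Lemma 8(3):
$$|F(w)|\le C\|F\|_{L^2(u+B_r)}^{1-1/q}\,e^{C|u|^q+C|w|^q}.$$
Multiply by $g_k(w)$ and take the $L^2$ norm in $w$, which is finite because $q<2$. With (6), this gives
$$\|F\|_{L^2(u+B_r)}\ge c\,e^{-C|u|^q}\,b^{(1+2\eta)q/(q-1)}.$$
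Choose $q$ close to $2$, use (4), and rename $\eta$. We obtain $\|f\|_{L^2(u+B_r)}\ge c\,\nu\,b^{2+\eta}g_k(u)^{1+\eta}$. Lemma 8(3) and Lemma 9(2) conclude the proof. ∎

## B Proofs for Lipschitz Smoothness and Stability

### B.1 Proof of Lemma 1

We may assume that all vectors have unit norm. Since $\langle\varphi_0(a),\varphi_0(b)\rangle=1-\angle(a,b)/\pi$, the quantity to bound is $|I|/\pi$, where
$$I=\angle(a,b)-\angle(a',b)-\angle(a,b')+\angle(a',b').$$
The triangle inequality gives $|I|\le2\min(\alpha,\beta)$. This proves the case $\gamma=1/2$. It also proves the case $\gamma=1$ when $\sin\theta\le4\max(\alpha,\beta)$.

Otherwise, join $a$ to $a'$ and $b$ to $b'$ by unit-speed geodesics, and let $\vartheta(s,t)=\angle(a(s),b(t))$. Then $\sin\vartheta\ge\frac12\sin\theta$ and $|\partial_s\vartheta|,|\partial_t\vartheta|\le1$. Differentiating $\cos\vartheta=\langle a(s),b(t)\rangle$ gives
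$$-\sin\vartheta\;\partial_s\partial_t\vartheta=\langle\dot a,\dot b\rangle+\cos\vartheta\;\partial_s\vartheta\,\partial_t\vartheta.$$
Thus $|\partial_s\partial_t\vartheta|\le4/\sin\theta$, and integration gives $|I|\le4\alpha\beta/\sin\theta$. Intermediate values of $\gamma$ follow by taking a weighted geometric mean. ∎

### B.2 Proof of (3) and Proposition 3

The case $x'=0$ of Proposition 3 follows from Lemma 8, so let $x'\ne0$. Put $E_k=(\varphi_0(x_k)-\varphi_0(x_k'))\otimes y_k$. Then
$$M(x_k,y_k)-M(x_k',y_k')=\big(E_k+\varphi_0(x_k')\otimes(y_k-y_k'),\ \varphi_1(x_k)-\varphi_1(x_k')\big).$$
We have $\|x_k-x_k'\|\le\|A^0(x-x')\|$ and $\|y_{k+1}-y'_{k+1}\|=\|\Phi_k(x)-\Phi_k(x')\|$. By induction,
$$\|\Phi_n(x)-\Phi_n(x')\|\le(n+1)\|A^0(x-x')\|+\sum_{k=1}^n\|A^kE_k\|.\tag{7}$$
Any non-zero vectors satisfy $\|a\|\,\angle(a,a')\le\pi\|a-a'\|$. Lemma 1 and Lemma 8(2) therefore give
$$|\langle E_k(u),E_k(v)\rangle|\le8\pi k\,\frac{\big(\|x_k(u)\|\,\|x_k(v)\|\big)^{1-\gamma}\big(e_k(u)e_k(v)\big)^\gamma}{(\sin\theta_k(u,v))^{2\gamma-1}}.\tag{8}$$
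Since $\|A^kE\|^2=\iint h_{\sqrt2\sigma_k}(u-v)\langle E(u),E(v)\rangle\,du\,dv$ for any signal $E$, the case $\gamma=1$ proves (3).

By homogeneity, assume now that $\|x\|_*=1$. Put $a=\|A^0x\|=1/\chi(x)$ and $\varepsilon=\|x-x'\|_*$. For $u,v$ in a cube $Q$, Lemma 8 and Proposition 2 give
$$\|x_k(u)\|\le Ca,\qquad e_k(u)\le C\varepsilon g_k(Q)^{1-\eta},\qquad\sin\theta_k(u,v)\ge c|u-v|\,a^{1+\eta}g_k(Q)^{1+\eta}.$$
Inserting these in (8) and using $a\le C$, we obtain
$$\|A^k(1_QE_k)\|^2\le C\varepsilon^{2\gamma}a^{3-4\gamma-\eta}g_k(Q)^{1-3\eta}\iint_{Q\times Q}\frac{du\,dv}{|u-v|^{2\gamma-1}}.$$
The integral is finite because $2\gamma-1<d$. Take square roots, sum over $Q$, and use (7). ∎

### B.3 Proof of Corollary 4

The first bound is Proposition 3 with $\gamma=1$, since $\chi\ge c$.

For the second, let $u_0$ be the fixed point of the contraction $\tau$, so that $|u_0|\le\|\tau\|_\infty$. Put $\phi(u)=u-\tau(u+u_0)+\tau(u_0)$ and $x'=x\circ\phi=L_\tau x(\cdot+u_0)$. Since $|\phi(u)-u|\le\|\nabla\tau\|_\infty|u|$, the signal $x'$ is supported in $2\Omega$. For $\psi$ as in the definition of $\|\cdot\|_*$, a change of variables gives
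$$\Big|\int\psi\,(x'-x)\Big|=\Big|\int\big(\psi-(\psi\circ\phi)\det\nabla\phi\big)\,x'\Big|\le C\|\nabla\tau\|_\infty\|x\|.\tag{9}$$
Proposition 3 in the window $2\Omega$ thus bounds $\|\Phi_n(x')-\Phi_n(x)\|$ by the first term of the claim.

It remains to translate by $u_0$. By Plancherel's formula and Lemma 8(2), this moves $\Phi_n(x)$ by at most
$$\sup_\zeta|u_0|\,|\zeta|\,e^{-\sigma_n^2|\zeta|^2/2}\,\|M(x_n,y_n)\|\le\frac{\sqrt{n+1}}{\sigma_n}\|\tau\|_\infty\|x\|.$$
The statement on non-negative signals follows from (2). ∎

### B.4 Proof of Proposition 5

The positive statement in part 1 follows from Proposition 3 and $\chi\ge c$. For the lower bounds, fix a unit vector $e_0\in\mathbb R^{m_0}$ and a non-zero compactly supported signal $\xi$.

**Lemma 10 (Flat signals).** *Let $\varepsilon_N\downarrow0$. Let $x^N$ be compactly supported signals such that $A^0x^N$ is uniformly bounded, and $A^0x^N=e_0+o(\varepsilon_N)$ uniformly on compact sets. Then, for large $N$,*
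$$\|\Phi_n(x^N+\varepsilon_N\xi)-\Phi_n(x^N)\|\ge c\sqrt{\varepsilon_N},$$
*where $c$ depends only on $e_0$, $\xi$ and the architecture.*

*Proof.* Let $\mathbf e$ be the constant patch equal to $e_0$. Put $J=\lceil\varepsilon_N^{-2}\rceil$ and $H=h_\sigma*h_1$, and define
$$\ell_N(x)=\frac1J\sum_{i=J}^{2J-1}\langle V_{2i}(x),h_1\mathbf e^{\otimes2i}\rangle=\int H(u)\,\|x_1(u)\|\,\frac1J\sum_{i=J}^{2J-1}\cos^{2i}\angle(x_1(u),\mathbf e)\,du.$$
By (1), Lemma 8(4) and the Cauchy–Schwarz inequality,
$$|\ell_N(x)-\ell_N(x')|\le CJ^{1/4}\|\Phi_n(x)-\Phi_n(x')\|.$$
For $x^N$, the angle at each $u$ is $o(\varepsilon_N)$, so $\ell_N(x^N)\to1$ by dominated convergence.

For $x^N+\varepsilon_N\xi$, the angle is $\varepsilon_N(\nu(u)+o(1))$, where $\nu(u)=\operatorname{dist}(P^1A^0\xi(u),\mathbb R\mathbf e)$. We have $\nu(u)>0$, since the non-zero analytic function $A^0\xi\in L^2$ cannot be constant on an open set. Hence
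$$\limsup_N\ell_N(x^N+\varepsilon_N\xi)\le\int He^{-\nu^2}<1.$$
The claim follows since $J^{-1/4}\sim\sqrt{\varepsilon_N}$. ∎

For part 3, apply the lemma along any sequence $R\uparrow\infty$, with the signals $1_{B_R}e_0$, with $\varepsilon=e^{-R^2/3\sigma_0^2}$, and with $e_0$ and $\xi$ non-negative. The flatness condition is the Gaussian tail bound.

For parts 1 and 2, we construct flat signals inside a fixed window. Rescale space so that $\sigma_0=1$, and let
$$f_N(u)=e^{-|u|^2/2}\sum_{j<N}\frac{(|u|^2/2)^j}{j!}.$$
Then $0\le f_N\le1$ and $1-f_N(u)\le(|u|^2/2)^N/N!$. Its Fourier transform is $e^{-|\zeta|^2/2}q_N(\zeta)$, where $q_N$ is the real even polynomial
$$q_N(\zeta)=(2\pi)^{d/2}\,\mathbb E\sum_{j<N}\frac1{j!}\Big(\frac12\sum_{l=1}^d(G_l-i\zeta_l)^2\Big)^j,\qquad G\sim\mathcal N(0,I_d).$$
For $y\ge0$, we have $\sum_{j<N}y^j/j!\le e^N(1+y/N)^N$. We also have $(1+|G|^2/2N)^N\le2^Ne^{|G|^2/4}$. Therefore
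$$|q_N(\zeta)|\le C^N(1+|\zeta|^2/N)^N\le(CN)^N(1+|\zeta/N|^2)^N.$$

Let $\phi$ be a smooth probability density supported in $\Omega$, and let $\phi_N$ be the density of the mean of $N$ independent samples from $\phi$. Define
$$x^N=\big(q_N(-i\nabla)\phi_N\big)\,e_0\in\mathcal X.$$
Since $\hat\phi_N(\zeta)=\hat\phi(\zeta/N)^N$ and $|\hat\phi(\zeta)|\le C(1+|\zeta|^2)^{-1-d}$, we have $\|x^N\|\le(CN)^N$. Moreover, $A^0x^N=(f_N*\phi_N)e_0$ is bounded by $1$, and equals $e_0+O(C_K^N/N!)$ on each compact set $K$.

Lemma 10 thus applies with $\varepsilon_N=(N^{-1}\log N)^N$ and any non-zero $\xi\in\mathcal X$. Divide both signals by $(CN)^N+\|\xi\|$. This gives two points of the unit ball at distance $N^{-(2+o(1))N}$, whose images are at distance at least $N^{-(3/2+o(1))N}$. No exponent above $3/4$ is therefore possible.

Finally, $\|A^0x^N\|\ge c$, so $\chi(x^N)\le N^{(1+o(1))N}$. The Lipschitz ratio of the pair is at least $c\,\varepsilon_N^{-1/2}=N^{(1/2-o(1))N}$, which proves part 2. ∎

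## C Proofs for the Exact Order of Smoothness

### C.1 Averages of tensor powers

We write $C(Q;\mathcal H)$ for the continuous functions from $Q$ to a Hilbert space $\mathcal H$, with the supremum norm. Let $U$ be an open ball of diameter at most $1$ in a normed space.

**Lemma 11 (Averaging).** *Let $m\ge1$ and $\Lambda\ge1$. Let $X:U\to C(Q;\mathcal H)$ have $C^m$ norm at most $\Lambda$, and assume that for all $x\in U$ and $u,v\in Q$,*
$$\|X(x)(u)\|=1,\qquad\sin\angle\big(X(x)(u),X(x)(v)\big)\ge|u-v|/\Lambda.$$
*For another Hilbert space $\mathcal H'$, define operators on $C(Q;\mathcal H')$ by*
$$T_j(x)Y=\int_QX(x)(u)^{\otimes j}\otimes Y(u)\,du,\qquad\mathcal T_i(x)Y=\int_Q\varphi_i(X(x)(u))\otimes Y(u)\,du.$$
*Then, for $j\ge1$ and $0\le l\le m$,*
$$\|D^lT_j(x)\|^2\le C\Lambda^{2l+d}\,j^{\,l-d/2}.\tag{10}$$
*If $m=p+1$, then $\mathcal T_1$ is of class $C^{p+1}$ and $\mathcal T_0$ is of class $C^{p,\omega}$, with norms at most $C\Lambda^{p+1+d/2}$.*

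*Proof.* By polarization, it suffices to differentiate along one unit direction $\xi$. Fix $u,v$, let $\theta$ be the angle between $X(x)(u)$ and $X(x)(v)$, and put
$$\psi(s,t)=\langle X(x+s\xi)(u),X(x+t\xi)(v)\rangle.$$
The inner product of the $l$-th derivatives of the tensor powers at $u$ and $v$ is $\partial_s^l\partial_t^l(\psi^j)(0,0)$. By the chain rule, this is a sum of at most $C_l$ terms
$$j(j-1)\cdots(j-i+1)\,\psi^{j-i}\,\partial^{\beta_1}\psi\cdots\partial^{\beta_i}\psi,$$
where $i\le j$ and the $\beta$'s are non-zero multi-indices of total order $2l$.

Each factor satisfies $|\partial^\beta\psi|\le\Lambda^{|\beta|}$. A first-order factor is at most $\Lambda\sin\theta$, because the derivative of a unit vector is orthogonal to it. If $i_1$ factors have first order, then $2l\ge i_1+2(i-i_1)$, that is, $i\le l+i_1/2$. Also, $|\psi|^{j-i}\le e^le^{-j\sin^2\theta/2}$. Each term is therefore at most
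$$C\Lambda^{2l}j^l(\sqrt j\sin\theta)^{i_1}e^{-j\sin^2\theta/2}\le C\Lambda^{2l}j^le^{-j|u-v|^2/4\Lambda^2}.$$
Multiplying by $|\langle Y(u),Y(v)\rangle|$ and integrating over $Q\times Q$ proves (10).

Now $\mathcal T_i=(\sqrt{b_{i,j}}\,T_j)_{j\ge0}$, and $T_0$ is constant. By (1), the series $\sum_jb_{1,j}j^{p+1-d/2}$ and $\sum_jb_{0,j}j^{p-d/2}$ converge. Hence $\mathcal T_1$ can be differentiated termwise $p+1$ times, and $\mathcal T_0$ can be differentiated termwise $p$ times. For $x,x'$ at distance $\varepsilon$, using (10) with $l=p$ and $l=p+1$ gives
$$\|D^p\mathcal T_0(x)-D^p\mathcal T_0(x')\|^2\le C\Lambda^{2p+2+d}\sum_{j\ge1}j^{\,p-(d+3)/2}\min(1,j\varepsilon^2).$$
The exponent of $j$ is $-3/2$ for even $d$ and $-2$ for odd $d$. In both cases, the sum is at most $C\omega(\varepsilon)^2$. ∎

### C.2 Proof of Proposition 6, part 1

From now on, constants may depend on the given signal. By homogeneity, we may work on a ball $U$ around it on which $\|\cdot\|_*\le1$ and $\|A^0\cdot\|\ge c$. We regard the restrictions $x_k|_Q$ and $y_k|_Q$ as maps from $U$ to spaces of continuous functions on $Q$. We prove by induction that, for every $\eta>0$ and uniformly in $Q$,
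$$\big\|x_k|_Q\big\|_{C^{p+1}}+\big\|y_k|_Q\big\|_{C^{p,\omega}}\le Cg_k(Q)^{1-\eta}.\tag{11}$$
For $k=1$, the maps are linear and this is Lemma 8(1).

Assume (11) at layer $k$. By Proposition 2 and Lemma 8(1), all signals in $U$ satisfy, for $u,v\in Q$,
$$\|x_k(u)\|\ge cg_k(Q)^{1+\eta},\qquad\sin\theta_k(u,v)\ge cg_k(Q)^{2\eta}|u-v|.$$
On $Q$, put $X(u)=\bar x_k(u)$ and $r(u)=\|x_k(u)\|$. The $i$-th derivatives of $z\mapsto\bar z$ and $z\mapsto\|z\|$ are $O(\|z\|^{-i})$ and $O(\|z\|^{1-i})$. By the chain rule, and after renaming $\eta$, the map $X$ satisfies the assumptions of Lemma 11 with $m=p+1$, and we have
$$\Lambda=Cg_k(Q)^{-\eta},\qquad\|r\|_{C^{p+1}}\le Cg_k(Q)^{1-\eta}.\tag{12}$$

The contributions of $Q$ to $A^k\varphi_1(x_k)(u')$ and to $A^k(\varphi_0(x_k)\otimes y_k)(u')$ are, respectively,
$$\mathcal T_1\big[h_{\sigma_k}(u'-\cdot)\,r\big]\qquad\text{and}\qquad\mathcal T_0\big[h_{\sigma_k}(u'-\cdot)\,y_k\big].$$
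Both are bilinear in the operator and its argument. Regard them as continuous functions of $u'$ in a compact set $K$. By Lemma 11 and the Leibniz rule, their norms in $C^{p+1}$ and $C^{p,\omega}$, respectively, are at most
$$Cg_k(Q)^{1-\eta}\sup_{u'\in K,\,u\in Q}h_{\sigma_k}(u'-u),$$
after renaming $\eta$ again.

For a cube $Q'$, take $K=Q'+S_{k+1}$ and sum over $Q$ using (4). Since $C^{p+1}\subset C^{p,\omega}$, this proves (11) at layer $k+1$. At the last layer, taking $K=Q'$ bounds the $C^{p,\omega}$ norm of $\Phi_n|_{Q'}$ by $Cg_{n+1}(Q')^{1-\eta}$. Summing over $Q'$ concludes the proof. ∎

### C.3 Proof of Proposition 6, part 2

The upper bound follows from part 1. For the lower bound, let $x^t=x+t\xi$ for small $t$, and put
$$X_t(u)=\bar x^t_1(u),\qquad r_t(u)=\|x_1^t(u)\|,\qquad V_j(t)=V_j(x^t).$$
For a finite union of cubes $K$, let $V_{j,K}(t)=h_\sigma*(1_Kr_tX_t^{\otimes j})$.

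*Upper bounds on all derivatives.* The map $(t,u)\mapsto x_1^t(u)$ is smooth, and each of its derivatives in $t$ is $O(g_1(u)^{1-\eta})$. Hence (12) holds at the first layer for any order of differentiation. Apply (10) and the Leibniz rule, with $Y(u)=r_t(u)h_\sigma(\cdot-u)\in L^2(\mathbb R^d)$. For every $l\ge0$, this gives
$$\|V_{j,Q}^{(l)}(t)\|\le C_l\,g_1(Q)^{1/2}j^{\,l/2-d/4},\qquad\|V_j^{(l)}(t)\|\le C_l\,j^{\,l/2-d/4}.\tag{13}$$

*A scaling limit.* Fix $K$, and define
$$W_j(s,t)=j^{d/2}\big\langle V_{j,K}(s/\sqrt j),V_{j,K}(t/\sqrt j)\big\rangle.$$
This equals
$$j^{d/2}\iint_{K\times K}h_{\sqrt2\sigma}(u-v)\,r_{s/\sqrt j}(u)\,r_{t/\sqrt j}(v)\,\big\langle X_{s/\sqrt j}(u),X_{t/\sqrt j}(v)\big\rangle^j\,du\,dv.$$
Substitute $v=u+w/\sqrt j$. Proposition 2 with $D=\operatorname{diam}K$ gives $\sin\angle(X_0(u),X_0(v))\ge c_K|u-v|$ on $K\times K$. For fixed $s,t$, the $j$-th power is thus dominated by $\exp(-\frac12(c_K|w|-C)_+^2)$. Since $\langle X,X'\rangle=1-\frac12\|X-X'\|^2$ for unit vectors, it converges to
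$$\exp\Big(-\tfrac12\big\|(s-t)\dot X_0(u)-\nabla X_0(u)w\big\|^2\Big),$$
where the dot denotes the derivative in $t$. Let $\nu(u)$ be the distance from $\dot X_0(u)$ to the range of $\nabla X_0(u)$. Integrating in $w$ gives
$$W_j(s,t)\to\int_Ke^{-(s-t)^2\nu(u)^2/2}\mu(u)\,du,\qquad\mu(u)=h_{\sqrt2\sigma}(0)\,r_0(u)^2\int e^{-\|\nabla X_0(u)w\|^2/2}dw.$$
The function $\mu$ is positive and locally bounded, and does not depend on $K$.

By (13), each derivative of $W_j$ is bounded uniformly in $j$. The derivatives therefore converge as well, by the Arzelà–Ascoli theorem. With $m=p+1$, applying $\partial_s^m\partial_t^m$ at the origin yields
$$j^{d/2-m}\|V_{j,K}^{(m)}(0)\|^2\to(2m-1)!!\int_K\nu^{2m}\mu.\tag{14}$$

*Positivity.* Suppose that $\nu(u)=0$ for some $u$. The differential of $z\mapsto\bar z$ has kernel $\mathbb Rz$. Hence there are scalars $c_0,\dots,c_d$ such that $A^0(\xi-c_0x-\sum_ic_i\partial_ix)$ vanishes on $u+S_1$. By analyticity, it vanishes everywhere. Since $A^0$ is injective on compactly supported distributions, this contradicts the assumption on $\xi$.

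The limit in (14) is thus positive and increases with $K$. By (13), the cubes outside $K$ contribute at most $C\sum_{Q\not\subset K}g_1(Q)^{1/2}$ to $j^{d/4-m/2}\|V_j^{(m)}(0)\|$. Taking $K$ large, we find $c>0$ and $j_0$ such that
$$\|V_j^{(m)}(0)\|\ge c\,j^{m/2-d/4}\qquad\text{for }j\ge j_0.$$

*Summation.* Taylor's formula and (13) with $l=m+1$ give
$$\|V_j^{(p)}(t)-V_j^{(p)}(0)\|\ge|t|\,j^{m/2-d/4}\big(c-C|t|\sqrt j\big).$$
By Lemma 8(4) and (1), for a small constant $c'>0$,
$$\|\Gamma^{(p)}(t)-\Gamma^{(p)}(0)\|^2\ge c\,t^2\sum_{\substack{j_0\le j\le c'/t^2\\ j\text{ even}}}j^{\,p-(d+1)/2}.$$
The exponent of $j$ is $-1/2$ for even $d$ and $-1$ for odd $d$. In both cases, the right-hand side is at least $c\,\omega(|t|)^2$ for small $t$. ∎

### C.4 Proof of Corollary 7

For small $t$, we have $x^t(u):=L_{t\tau}x(u)=x((1-t)u)$, which is supported in $2\Omega$. We work in this window. By (9) with $u_0=0$, we have $\|x^t-x\|_*\le C|t|$, so Proposition 6(1) gives the upper bound.

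For the lower bound, note that
$$A^0x^t(u)=\frac1{1-t}\int h_{\sigma_0}\Big(u-\frac v{1-t}\Big)x(v)\,dv$$
is smooth in $(t,u)$, and that each of its derivatives in $t$ is $O(g_1(u)^{1-\eta})$. The argument of Appendix C.3 thus applies to this curve, with $p=0$ and with $\xi$ replaced by the compactly supported distribution $-u\,\partial x$.

It remains to exclude a relation $-u\,\partial x=c_0x+c_1\partial x$. Such a relation would make $x$ a constant vector times $|u+c_1|^{-c_0}$ on each side of $-c_1$. Since $x$ has compact support, this would force $x=0$. ∎
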